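# Auxiliary Scenarios and the Minimum Number of Non-Anticipativity Pairs in Multistage Stochastic Programs with Cartesian Scenario Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multistage stochastic programs with exogenous uncertainty and with endogenous uncertainty whose time of resolution depends on investment decisions. The scenario set is assumed to contain every combination of endogenous outcomes. Suppose that, in a given period, each of $n\ge 2$ sources may be resolved or unresolved, and that $N$ classes of scenarios remain after merging those that are always indistinguishable. Apap and Grossmann determined the minimum number of scenario pairs that must carry conditional non-anticipativity constraints (NACs). It lies between $Nn/2$ and $Nn$. We show that the minimum becomes $\Theta(N\log n)$ when pairs may also involve auxiliary scenarios, which have no cost and no operating constraints. The constants do not depend on the numbers of outcomes. For binary sources without exogenous uncertainty, $\Theta(N\log N)$ is thus replaced by $\Theta(N\log\log N)$. The construction is explicit, and for bounded decisions it gives an exact mixed-integer linear reformulation. The matching lower bound applies to formulations built from conditional equalities between copies of the decision vector. The gain is asymptotic, and we make no claim about solution times.

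**Keywords:** Multistage stochastic programming; endogenous uncertainty; non-anticipativity constraints; extended formulations; switching networks.

## 1 Introduction

In many planning problems, an investment also buys information. The yield of a process becomes known once it is operated, and the size of a reservoir once it is developed. Such *endogenous* uncertainty often occurs together with *exogenous* uncertainty, such as demand, which is observed on a fixed schedule. A scenario model must prescribe equal decisions in scenarios that cannot yet be told apart. Since the investments determine which scenarios these are, many of the resulting non-anticipativity constraints (NACs) are conditional, and they can dominate the size of the model.

Most work on this difficulty removes scenario pairs whose NACs follow from others. Goel and Grossmann (2006) showed that, for Cartesian scenario sets, pairs differing in one endogenous parameter suffice. Gupta and Grossmann (2011) reduced these to pairs with consecutive outcomes. Apap and Grossmann (2017) allowed exogenous uncertainty, lead times, and several parameters per source. Their Proposition 5 identifies a minimum set of endogenous pairs in this general setting, and it is the starting point of the present paper.

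For more general scenario sets, Boland et al. (2016) found a matroid structure that yields minimum pair sets. Hooshmand and MirHassani (2018) studied reduction under both types of uncertainty, and Christian et al. (2019) treated incomplete scenario sets with gradual resolution. These methods select pairs of *original* scenarios, so on a Cartesian set they cannot go below the minimum of Apap and Grossmann. With $n$ resolvable sources and $N$ scenario classes, that minimum has order $Nn$.

We keep the same type of constraint but allow additional copies of the decision vector, which we call *auxiliary scenarios*. One conditional equality can then serve different scenario pairs under different policies. A general permutation network (Beneš, 1965) does not improve the order, because its size is of order $N\log N$ and $\log N\ge n$. The product structure must be used.

The closest network result known to us is due to Hromkovič et al. (2009). They constructed networks of size $O(N\log\log N)$ for shifts by powers of two, and used them to simulate hypercube communication steps that involve a constant number of dimensions. An adaptive policy can leave different sources unresolved in different scenarios, so we need a network that serves all dimensions at once, in arbitrary proportions. Constructing it is our main technical step. We use the small-bias sets of Alon et al. (1992), together with a level-by-level load estimate of the kind used for balanced allocations (Azar et al., 1999). Our lower bound adapts the path-counting argument for shifting graphs of Pippenger and Valiant (1976).

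This paper has three aims: (1) to reduce the number of conditional pairs from order $Nn$ to $O(N\log n)$; (2) to prove that no arrangement of auxiliary scenarios achieves a smaller order; and (3) to obtain the reduction in an exact mixed-integer linear program (MILP), counting all switching logic. Section 2 recalls the network result that we use. Sections 3 and 4 give the notation and models. Section 5 contains the reduction properties and the main result, Proposition 2, and section 6 presents the MILP. Proofs are collected in the Appendix.

## 2 Background

A *connector* of size $D$ is an acyclic directed graph with $D$ inlets and $D$ outlets such that every one-to-one assignment of some inlets to outlets is realized by vertex-disjoint directed paths. For every $D=2^r$ with $r\ge1$, there is an explicit connector with at most $4rD$ arcs (Beneš, 1965). This is the only external result needed in our proofs.

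Logarithms are to base 2. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 3 Definitions and Notation

### 3.1 Scenarios and Decisions

There are periods $t=1,\dots,T$ and sources $i=1,\dots,I$. The parameters of one source are revealed together, so we number their joint outcomes $1,\dots,m_i$, where $m_i\ge2$. The scenario set is

$$\mathcal S=\Big(\prod_{i=1}^I\{1,\dots,m_i\}\Big)\times\mathcal R_X,$$

where $\mathcal R_X$ is any nonempty finite set of exogenous paths. Scenario $s$ has endogenous outcomes $\theta_i^s$ and exogenous history $\xi^s_{\le t}$.

At the start of period $t$, we choose binary investments $b_{i,t}^s$ and other decisions $y_t^s$. Recourse decisions $x_t^s$ follow the observations of that period. We collect the decisions that use the same information:

$$a_0^s=(b_1^s,y_1^s),\qquad a_t^s=(x_t^s,b_{t+1}^s,y_{t+1}^s)\quad(1\le t<T),\qquad a_T^s=x_T^s.$$

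As in the usual big-M formulation, we assume finite bounds $0\le a_t^s\le U_t$.

### 3.2 Resolution and Indistinguishability

Let $v_{i,t}^s=1$ if source $i$ is unresolved at the end of period $t$ in scenario $s$, and $v_{i,t}^s=0$ otherwise. This indicator follows a scenario-independent rule

$$v_{i,t}^s=F_{i,t}(b_{i,1}^s,\dots,b_{i,t}^s), \tag{1}$$

under which it never increases with $t$. For example, immediate resolution is the rule $v_{i,t}^s=\prod_{\tau\le t}(1-b_{i,\tau}^s)$.

Let $\mathcal I_t$ be the set of sources whose lead time has passed, and put $n_t=|\mathcal I_t|$. For $i\notin\mathcal I_t$ we have $F_{i,t}\equiv1$. For $i\in\mathcal I_t$ we assume that $F_{i,t}$ takes both values. This last assumption is used only for lower bounds.

The *cell* of scenario $s$ in period $t\ge1$ is

$$C_t(s)=\{s'\in\mathcal S:\ \xi^{s'}_{\le t}=\xi^s_{\le t},\ \ \theta_i^{s'}=\theta_i^s\text{ whenever }v_{i,t}^s=0\},$$

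and $C_0(s)=\mathcal S$. Non-anticipativity in period $t$ is the condition

$$a_t^{s'}=a_t^s\qquad\forall\, s\in\mathcal S,\ s'\in C_t(s). \tag{2}$$

### 3.3 States and Boxes

The *state* of $s$ in period $t$ is $(\xi^s_{\le t},(\theta_i^s)_{i\in\mathcal I_t})$. Let $\Omega_t$ be the set of states. If there are $H_t$ exogenous histories of length $t$, then

$$N_t:=|\Omega_t|=H_t\prod_{i\in\mathcal I_t}m_i.$$

A *box* is a subset of $\Omega_t$ obtained by fixing the exogenous history and restricting each outcome to an interval. A *line in direction $i$* is a box in which $\theta_i$ takes all $m_i$ values and everything else is fixed.

**Property 1.** Suppose that (2) holds in periods $0,\dots,t-1$. Then every indicator $v_{i,t}$ is constant on each cell $C_t(s)$, and the cells induce a partition of $\Omega_t$ into boxes.

**Proof.** See Appendix section A.1.

## 4 Models

### 4.1 The Multistage Model

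Model (MSSP) minimizes an expected linear cost subject to mixed-integer linear constraints within each scenario and to (2) for $t=0,\dots,T$. We take the constraints within each scenario to include a linear description of (1). They are common to all formulations below and are not counted.

Condition (2) implies that $a_0^s$ is the same in all scenarios, and that $a_t^s$ depends only on the state of $s$. These *fixed equalities* correspond to the first-period, exogenous, and fixed endogenous NACs of Apap and Grossmann (2017), and we retain them throughout. For $\omega\in\Omega_t$, we write $a_t^\omega$ and $v_{i,t}^\omega$ for the variables of a fixed scenario with state $\omega$. What remains is to enforce the conditional NACs between states.

### 4.2 Linking Graphs

A partition of $\Omega_t$ is *admissible* if it arises as in Property 1 from some non-anticipative investment policy. As in the minimality result of Apap and Grossmann, restrictions specific to an instance, such as investment budgets, are disregarded here.

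For each $i\in\mathcal I_t$, the partition $\Pi_i$ into lines in direction $i$ is admissible. It arises from a scenario-independent policy that resolves exactly the sources in $\mathcal I_t\setminus\{i\}$.

A *linking graph* is a finite undirected graph whose vertex set contains $\Omega_t$. Its other vertices are auxiliary scenarios. Every vertex carries a copy of the decision vector. Every edge is a pair whose two copies must be equal when the edge is active.

The graph *supports* a partition $\Pi$ if a set of active edges can be chosen so that two states are joined by an active path exactly when they lie in the same part of $\Pi$. After the auxiliary copies are projected out, the active equalities then say precisely that the decision is constant on each part. The graph is *sufficient* if it supports every admissible partition.

The following is the conditional-pair count in Proposition 5 of Apap and Grossmann (2017), written in closed form.

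**Proposition 1 (Apap and Grossmann).** Without auxiliary scenarios, the minimum number of edges in a sufficient linking graph is

$$P_t=N_t\sum_{i\in\mathcal I_t}\Big(1-\frac1{m_i}\Big). \tag{3}$$

In particular, $N_tn_t/2\le P_t\le N_tn_t$.

**Proof.** A short proof is included in Appendix section A.2.

For their two process networks, summing (3) over the periods gives 24 and 6,120. These agree with the numbers of binary variables left in their Tables 1 and 3 once the investments are fixed.

## 5 Auxiliary Scenarios and Reduction Properties

We fix a period $t$ and proceed in three steps. We first reduce to sources with two outcomes. We then express constancy on the cells through two permutations. Finally, we build one small network that can realize any such permutation.

### 5.1 Binary Blocks

For $\pi\in\{0,1\}$, split each set $\{1,\dots,m_i\}$ into the pairs $\{j,j+1\}$ with $j\equiv\pi\pmod2$ and the remaining singletons. A *block* of parity $\pi$ is obtained by fixing an exogenous history and choosing one such part for every source in $\mathcal I_t$.

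The blocks of each parity partition $\Omega_t$, so the sizes of all blocks sum to $2N_t$. We identify a block $Q$ with $\{0,1\}^\nu$, where $\nu\le n_t$. Its coordinates are the sources whose part is a pair, taken in increasing order.

**Property 2.** A box $C$ meets each block $Q$ in a subcube of $Q$ or not at all. A function on $\Omega_t$ is constant on $C$ if and only if it is constant on every set $C\cap Q$.

**Proof.** See Appendix section A.3.

### 5.2 Two Moves per State

Fix a partition of $\Omega_t$ into boxes and a block $Q$. A coordinate is *free* at $\omega\in Q$ if it varies on $C\cap Q$, where $C$ is the box containing $\omega$. We define two maps of $Q$ to itself:

- $\varphi_1$ flips the first free coordinate.
- $\varphi_2$ finds the first free coordinate equal to 1 and flips the next free coordinate.

Each map fixes $\omega$ if the required coordinate does not exist. These are the classical moves of the Chinese rings puzzle and the reflected Gray code (Knuth, 2011, section 7.2.1.1).

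**Property 3.** Both maps are permutations of $Q$ that keep every state in its box. A function on $Q$ is constant on each set $C\cap Q$ if and only if it is invariant under both maps.

**Proof.** See Appendix section A.4.

**Example.** With three free coordinates, alternating the two moves gives

$$000,\ 100,\ 110,\ 010,\ 011,\ 111,\ 101,\ 001.$$

Thus, for a given policy, a state needs at most two partners in each block. The pairwise model is larger because the partners change with the policy.

### 5.3 A Network for All Neighbor Permutations

A *neighbor permutation* of $\{0,1\}^\nu$ is a permutation that changes at most one coordinate of each point. The coordinate may depend on the point. Both $\varphi_1$ and $\varphi_2$ are of this kind.

**Property 4.** For every $\nu\ge1$ there is an explicit acyclic directed graph $\mathcal G_\nu$ with an input $\mathrm{in}(\omega)$ and an output $\mathrm{out}(\omega)$ for each $\omega\in\{0,1\}^\nu$. No arc enters an input or leaves an output, and the following hold.

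(a) The graph has $O(2^\nu\log(\nu+1))$ vertices and arcs.

(b) For every neighbor permutation $\varphi$, there are pairwise vertex-disjoint directed paths from $\mathrm{in}(\omega)$ to $\mathrm{out}(\varphi(\omega))$, one for each $\omega$.

(c) The outputs have labels $\chi(\omega)\in\{1,\dots,\Lambda\}$, with $\Lambda\le(\nu+1)^{O(1)}$, such that distinct outputs reachable from a common input have distinct labels.

**Proof.** See Appendix section A.5.

The proof groups the points into sets of size polynomial in $\nu$. The groups form a smaller cube, and a permutation induces traffic on its links. This traffic may be very uneven. We send each unit of traffic through one of polynomially many fixed automorphisms of the smaller cube, and show that the choices can bring every link within a constant factor of the largest possible average load. All connectors then have size polynomial in $\nu$, so they cost $O(\log\nu)$ arcs per point.

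### 5.4 The Minimum Number of Pairs

**Proposition 2.** Let $n_t\ge2$, and let $L_t$ be the minimum number of edges in a sufficient linking graph when auxiliary scenarios are allowed. There is an absolute constant $c_0$ such that

$$\tfrac18\,N_t\log n_t\ \le\ L_t\ \le\ c_0\,N_t\log n_t. \tag{4}$$

The upper bound is attained by an explicit graph that supports every partition of $\Omega_t$ into boxes. The lower bound holds even if edges that are always active are not counted.

**Proof.** See Appendix section A.6.

By (3) and (4), auxiliary scenarios reduce the minimum by a factor of $\Theta(n_t/\log n_t)$, for all outcome counts $m_i$ and all exogenous trees.

## 6 Mixed-Integer Formulation

Proposition 2 shows that suitable active edges exist. An optimization model must also prevent the solver from choosing unsuitable ones. We achieve this by sending the label of the required destination along each path.

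### 6.1 Computing the Moves

For a state $\omega=(\omega_1,\dots,\omega_\nu)$ of a block, let $v_j$ denote $v_{i,t}^\omega$ for the source $i$ of coordinate $j$. Starting from $\alpha_0=\beta_0=\gamma_0=0$, impose

$$\alpha_j=\alpha_{j-1}\vee v_j,\qquad \beta_j=\beta_{j-1}\vee(\omega_jv_j),\qquad \gamma_j=\gamma_{j-1}\vee(\beta_{j-1}\wedge v_j) \tag{5}$$

for $j=1,\dots,\nu$. The $\omega_j$ are constants.

We write $r=r'\vee r''$ as $r\ge r'$, $r\ge r''$, $r\le r'+r''$. We write $r=r'\wedge r''$ as $r\le r'$, $r\le r''$, $r\ge r'+r''-1$. In both cases $r\in[0,1]$ is continuous, and binary arguments force its correct value. Finally, put

$$\delta^\omega_{1,j}=\alpha_j-\alpha_{j-1},\qquad \delta^\omega_{2,j}=\gamma_j-\gamma_{j-1}.$$

### 6.2 The Reformulated Model

Suppose that $a_t$ has $d_t^B$ binary components and $d_t^C$ other components. For $n_t\ge1$, divide the binary components into groups of $\lceil\log(n_t+1)\rceil$, the last group possibly smaller. As is standard, encode each group by the integer that has these binary digits. One linear equation defines this integer, and its value is below $2(n_t+1)$.

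Let $\bar a^\omega$ consist of these integers and the other components of $a_t^\omega$, and let $\bar U$ be its upper bound. Then $\bar a^\omega=\bar a^{\omega'}$ if and only if $a_t^\omega=a_t^{\omega'}$.

For every period, every block of dimension $\nu\ge1$, and each $\kappa\in\{1,2\}$, take a separate copy of $\mathcal G_\nu$. Give each vertex $w$ continuous variables $\bar a^w\in[0,\bar U]$ and $\lambda^w\in[1,\Lambda]$. Give each arc $(w,w')$ a binary variable $z_{ww'}$, and impose

$$-\bar U(1-z_{ww'})\le\bar a^w-\bar a^{w'}\le\bar U(1-z_{ww'}), \tag{6}$$

$$-\Lambda(1-z_{ww'})\le\lambda^w-\lambda^{w'}\le\Lambda(1-z_{ww'}). \tag{7}$$

At every vertex $w$ other than an output, impose

$$\sum_{w'}z_{ww'}-\sum_{w'}z_{w'w}=\begin{cases}1,&w\text{ is an input},\\0,&\text{otherwise}.\end{cases} \tag{8}$$

For every state $\omega$ of the block, with $\omega^{(j)}$ denoting $\omega$ with coordinate $j$ flipped, impose

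$$\bar a^{\mathrm{in}(\omega)}=\bar a^{\mathrm{out}(\omega)}=\bar a^\omega,\qquad\lambda^{\mathrm{out}(\omega)}=\chi(\omega), \tag{9}$$

$$\lambda^{\mathrm{in}(\omega)}=\chi(\omega)+\sum_{j=1}^\nu\big(\chi(\omega^{(j)})-\chi(\omega)\big)\,\delta^\omega_{\kappa,j}. \tag{10}$$

Model (MSSP-A) is obtained from (MSSP) by replacing (2) with the fixed equalities, the encoding equations, and (5)–(10).

**Proposition 3.** The feasible set of (MSSP-A) projects exactly onto that of (MSSP), with the same objective. In period $t$, the encoding equations and (5)–(10) use

$$O\Big(N_t\big(n_t+d_t^B+d_t^C\log(n_t+1)\big)\Big) \tag{11}$$

constraints, variables, and nonzero coefficients. Of the new variables, $O(N_t\log(n_t+1))$ are binary. Apart from the given bounds $U_t$, their coefficients are integers of magnitude at most $(n_t+1)^{O(1)}$.

**Proof.** See Appendix section A.7.

In comparison, the big-M model of Apap and Grossmann has $2(d_t^B+d_t^C)P_t\ge N_tn_t(d_t^B+d_t^C)$ conditional inequalities in period $t$. For $t<T$, the vector $a_t$ includes the investments, so $d_t^B\ge n_t$. In those periods (11) is smaller by a factor of order at least $n_t/\log n_t$, with the switching logic included. If, in addition, all decisions are binary, then (11) is linear in the number $N_td_t^B$ of decision variables left after merging.

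## 7 Conclusions

For Cartesian scenario sets, we have determined the minimum number of conditional non-anticipativity pairs up to an absolute constant when auxiliary scenarios are allowed. The number of pairs per state grows logarithmically with the number of resolvable sources, whereas it grows linearly without auxiliary scenarios. The reduction carries over to an exact MILP.

The constant in our construction is large, so the pairwise model remains smaller at sizes that can be solved in practice. Our switching variables must also be declared binary, and we do not claim that the linear relaxation is preserved. Finally, the lower bound concerns equalities between copies of the decision vector. We leave open whether general linear constraints can remove the logarithmic factor for continuous decisions.

## A Appendix

### A.1 Proof of Property 1

Let $s'\in C_t(s)$. Resolved sources stay resolved, so $s'\in C_\tau(s)$ for every $\tau<t$. By (2), the two scenarios have the same investments in periods $1,\dots,t$. By (1), they have the same indicators in period $t$, and hence $C_t(s')=C_t(s)$.

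Since every scenario belongs to its own cell, the cells form a partition. A cell fixes the exogenous history and some outcomes indexed by $\mathcal I_t$, and leaves all other outcomes unrestricted. It is therefore the set of all scenarios whose states lie in one box. ■

### A.2 Proof of Proposition 1

Join two states if they differ only in one endogenous outcome, and there by 1. This grid has $P_t$ edges, and every box induces a connected subgraph of it. Activating the edges inside the parts therefore supports any partition into boxes.

Conversely, without auxiliary vertices, every edge that is active for $\Pi_i$ lies within a line in direction $i$. Each of the $N_t/m_i$ lines needs at least $m_i-1$ edges. Two distinct states lie together on at most one line, so these counts add over $i$. ■

### A.3 Proof of Property 2

An interval meets a pair in neither, one, or both of its elements. This proves the first statement.

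Any two states of a box are joined by a path of grid edges inside the box. The endpoints of a grid edge that changes an outcome from $j$ to $j+1$ lie in a common block of parity $j\bmod2$. A function that is constant on all sets $C\cap Q$ is thus constant along the path. The converse is immediate. ■

### A.4 Proof of Property 3

The maps change only free coordinates, so they preserve each subcube $C\cap Q$. Identify one such subcube with $\{0,1\}^d$. We show by induction on $d$ that both maps are involutions, and that any point can be reached from any other by applying them.

This is clear for $d\le1$. For $d\ge2$ and $u\in\{0,1\}^{d-1}$, the map $\varphi_1$ exchanges $(0,u)$ and $(1,u)$, while

$$\varphi_2(1,u)=(1,\varphi_1(u)),\qquad\varphi_2(0,u)=(0,\varphi_2(u)).$$

Hence both maps are involutions. We can also set the first coordinate as we wish and then apply either lower-dimensional move to $u$. By induction, all points are reachable. A function is therefore invariant under both maps exactly when it is constant on each subcube. ■

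### A.5 Proof of Property 4

For $\nu\le64$, use one connector of size $2^\nu$, attach the inputs and outputs to its inlets and outlets, and give all outputs distinct labels. These cases affect only the absolute constants.

Now let $\nu>64$. Let $q$ be the least power of two with $q\ge\nu$, and put

$$K=q^5/16=2^k,\qquad h=\nu-k.$$

Since $128\le q<2\nu$, we have $k=5\log q-4\le q/4<\nu/2$. Consequently, $q/4<h\le q$.

Write a point of the cube as $(u,p)$, where $u\in V:=\mathbb F_2^h$ and $p\in\{0,1\}^k$. Index the unit vectors $e_i$ of $V$ by $i\in\mathbb Z_h$. A *link* is a pair $(u,i)\in V\times\mathbb Z_h$, directed from $u$ to $u+e_i$. There are $h2^h$ links.

**Step 1: A family of automorphisms.** We use the powering construction of Alon et al. (1992). Let $\mathbb F$ be the field with $q^2$ elements, and fix a nonzero $\mathbb F_2$-linear map $\mathrm{tr}:\mathbb F\to\mathbb F_2$. Let $\mathcal M$ be the multiset of the $q^4$ vectors

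$$\big(\mathrm{tr}(\eta^i\zeta)\big)_{i=0}^{h-1},\qquad(\eta,\zeta)\in\mathbb F^2.$$

For nonzero $\psi\in V$, the inner product of $\psi$ with such a vector is $\mathrm{tr}(\zeta\sum_i\psi_i\eta^i)$. As $\zeta$ varies, this is equally often 0 and 1, unless $\eta$ is one of the at most $h-1$ roots of $\sum_i\psi_iX^i$. With $\mathbb E$ denoting a uniform average, we obtain

$$\big|\mathbb E_{r\in\mathcal M}(-1)^{\psi\cdot r}\big|\le\frac{h-1}{q^2}\le\frac1q. \tag{12}$$

Let $R$ be the linear map of $V$ with $Re_i=e_{i+1}$. A *color* is an element $g=(j,r)$ of $\Gamma:=\mathbb Z_h\times\mathcal M$, where repeated vectors give different colors. It acts on vertices and links by

$$g(u)=R^ju+r,\qquad g(u,i)=(R^ju+r,\ i+j).$$

Thus $g$ permutes $V$, and it sends the link from $u$ to $u'$ to the link from $g(u)$ to $g(u')$. The number of colors satisfies

$$4K<|\Gamma|=hq^4\le16K.$$

**Step 2: Few links are often sent into a small set.** Let $W$ be a set of links with $|W|\le h2^h/4$. We claim that

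$$\#\{\text{links sent into }W\text{ by at least half of the colors}\}\le16|W|/q^2. \tag{13}$$

Put $W^i=\{u:(u,i)\in W\}$ and

$$f_i(u)=\mathbb E_{r\in\mathcal M}\mathbf 1_{W^i}(u+r)-\frac{|W^i|}{2^h}.$$

The characters $u\mapsto(-1)^{\psi\cdot u}$ form an orthogonal eigenbasis for averaging over translations by $\mathcal M$. By (12), all nonconstant characters have eigenvalues of absolute value at most $1/q$. Hence

$$\sum_uf_i(u)^2\le|W^i|/q^2.$$

The fraction of colors that send $(u,i)$ into $W$ equals

$$\frac{|W|}{h2^h}+\mathbb E_{j\in\mathbb Z_h}f_{i+j}(R^ju).$$

For a link counted in (13), the second term is at least $1/4$. On the other hand, convexity gives

$$\sum_{u,i}\big(\mathbb E_jf_{i+j}(R^ju)\big)^2\le\mathbb E_j\sum_{u,i}f_{i+j}(R^ju)^2\le\frac{|W|}{q^2}.$$

This proves (13).

**Step 3: Balancing the traffic.** Fix a neighbor permutation $\varphi$. Call a point $(u,p)$ a *request* if $\varphi(u,p)=(u+e_i,p)$ for some $i$. Its *start* is $u$, its *end* is $u+e_i$, and its link is $(u,i)$. At most $K$ requests have a given start. Since $\varphi$ is injective, at most $K$ have a given end.

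A coloring of the requests is *proper* if any two requests with the same start, or with the same end, have different colors. Each request conflicts with at most $2K-2<|\Gamma|/2$ others. A proper coloring can therefore be found greedily. Moreover, in any proper coloring, more than half of all colors are *available* to each request, meaning that no conflicting request uses them.

The *image* of a request is the image of its link under its color. The *load* of a link is the number of requests that have it as their image. Choose a proper coloring that minimizes the sum of the squared loads.

Let $W_\ell$ be the set of links with load at least $\ell$, and put $\ell_0=\lceil4K/h\rceil$. There are at most $K2^h$ requests, so

$$|W_\ell|\le h2^h/4\qquad\text{for }\ell\ge\ell_0.$$

Fix $\ell\ge\ell_0$, and consider a request whose image lies in $W_{\ell+1}$. Every available color must send its link into $W_\ell$. Otherwise, recoloring would move one unit from a link of load at least $\ell+1$ to a link of load at most $\ell-1$, which would reduce the sum of squares.

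By (13), the original links of all such requests number at most $16|W_\ell|/q^2$. Each is the link of at most $K$ requests. Therefore

$$(\ell+1)|W_{\ell+1}|\le\frac{16K}{q^2}|W_\ell|,\qquad\text{and so}\qquad|W_{\ell+1}|\le\frac{4h}{q^2}|W_\ell|\le\frac14|W_\ell|.$$

As $|W_{\ell_0}|<4^h$, the set $W_{\ell_0+h}$ is empty. Every load is thus below $c:=\ell_0+h$. This number does not depend on $\varphi$, and

$$hc\le4K+h+h^2\le5K. \tag{14}$$

**Step 4: The graph.** For every $u\in V$, take five connectors $X_u^0,\dots,X_u^4$ of size $16K$. Add the following arcs, for all $u\in V$, $p\in\{0,1\}^k$, $g\in\Gamma$, $i\in\mathbb Z_h$, and $1\le l\le c$:

1. from $\mathrm{in}(u,p)$ to inlet $p$ of $X_u^0$ and to inlet $p$ of $X_u^1$;
2. from outlet $g$ of $X_u^1$ to inlet $g$ of $X^2_{g(u)}$;
3. from outlet $(i,l)$ of $X_u^2$ to inlet $(i,l)$ of $X^3_{u+e_i}$;
4. from outlet $g$ of $X^3_{g(u)}$ to inlet $g$ of $X_u^4$;
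5. from outlet $p$ of $X_u^0$ and from outlet $p$ of $X_u^4$ to $\mathrm{out}(u,p)$.

There are enough inlets and outlets, by (14) and $|\Gamma|\le16K$. The graph is acyclic and does not depend on $\varphi$. Its size is $O(2^hK\log K)=O(2^\nu\log\nu)$, which proves (a).

**Step 5: The paths.** A point $(u,p)$ that is not a request is mapped by $\varphi$ to some $(u,p')$. All such points with a given $u$ can be routed disjointly through $X_u^0$.

Color the requests as in Step 3, and give distinct numbers $l\le c$ to requests with a common image. Consider a request with start $u$, end $u'$, color $g$, image $(g(u),i')$, and number $l$. Route it through

$$X_u^1,\quad X^2_{g(u)},\quad X^3_{g(u')},\quad X^4_{u'},$$

using the arcs indexed by $g$, $(i',l)$, and $g$ between consecutive connectors. This is possible because $g(u')=g(u)+e_{i'}$.

No two requests use the same arc outside the connectors:

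- An arc of type 1 determines the point. So does an arc of type 5, since $\varphi$ is injective.
- An arc of type 2 determines the start and color, and an arc of type 4 determines the end and color. By properness, either determines the request.
- An arc of type 3 determines the image and number, and hence the request.

Each inlet and outlet meets at most one of these arcs. Every connector thus receives a one-to-one assignment of inlets to outlets, which it realizes by disjoint paths. This proves (b).

**Step 6: The labels.** From one input, we can reach one connector of type $X^0$, one of type $X^1$, at most $16K$ of type $X^2$, at most $16Kh$ of type $X^3$, and at most $256K^2h$ of type $X^4$. Hence at most $\Delta:=256K^3h+K$ outputs are reachable. The same count, read backwards, shows that each output is reachable from at most $\Delta$ inputs.

Each output therefore shares an input with fewer than $\Delta^2$ other outputs. Greedy labeling succeeds with $\Lambda=\Delta^2=\nu^{O(1)}$ labels, which proves (c). ■

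### A.6 Proof of Proposition 2

**Upper bound.** For every block of dimension $\nu\ge1$ and each $\kappa\in\{1,2\}$, take a copy of $\mathcal G_\nu$ and ignore its orientation. Join each state $\omega$ of the block to $\mathrm{in}(\omega)$ and to $\mathrm{out}(\omega)$. The block sizes sum to $2N_t$, so Property 4(a) bounds the number of edges by $O(N_t\log n_t)$.

Given a partition into boxes, activate all the joining edges. In each copy, also activate the paths that Property 4(b) provides for $\varphi_\kappa$. These paths have no auxiliary vertex in common. Connectivity among the states is therefore exactly the equivalence relation generated by the pairs $(\omega,\varphi_\kappa(\omega))$ over all blocks and both moves. Each pair lies within one box, and by Properties 2 and 3 the pairs connect each box. The partition is thus supported.

**Lower bound.** Consider a sufficient linking graph. Contract any edges that are always active, and delete loops and duplicate edges. No two states are identified, because $n_t\ge2$ implies that any two states are separated by some $\Pi_i$. The resulting graph is still sufficient. Let $E$ be its number of edges, and discard isolated auxiliary vertices. No state is isolated, since every line has at least two states.

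Replace each vertex of degree $d$ by a path on $d$ vertices, attaching one of its original edges to each. The new graph $G'$ has $2E$ vertices and maximum degree at most 3. Represent each state by an end of its path. This vertex has degree at most 2, so at most $2^j$ vertices lie at distance exactly $j\ge1$ from it.

Fix $i\in\mathcal I_t$. Since $\Pi_i$ is supported, its lines lie in distinct active components. These give vertex-disjoint trees in $G'$, one containing each line, with fewer than $2E$ edges in total.

Traverse each tree by a closed walk that uses every edge twice, and order the states of its line cyclically by first visit. Let $\sigma_i(\omega)$ be the successor of $\omega$ in this order. With distances taken in $G'$,

$$\sum_{\omega\in\Omega_t}\operatorname{dist}(\omega,\sigma_i(\omega))\le4E. \tag{15}$$

Now fix $\omega$. The state $\sigma_i(\omega)$ differs from $\omega$ exactly in source $i$, so these $n_t$ states are distinct from each other and from $\omega$. Consequently,

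$$\sum_{i\in\mathcal I_t}4^{-\operatorname{dist}(\omega,\sigma_i(\omega))}\le\sum_{j\ge1}2^j4^{-j}=1.$$

By convexity, the average of these $n_t$ distances is at least $\tfrac12\log n_t$. Averaging (15) over $i$ now gives $4E\ge\tfrac12N_t\log n_t$. ■

### A.7 Proof of Proposition 3

We begin with an observation used in both directions. Suppose that (2) holds in periods $0,\dots,t-1$. By Property 1, the period-$t$ cells form a partition into boxes, and coordinate $j$ of a block is free at $\omega$ exactly when $v_j=1$.

Equations (5) have a unique solution. In it, $\alpha_j$ first equals 1 at the first free coordinate, and $\beta_j$ first equals 1 at the first free coordinate with value 1. The variable $\gamma_j$ first equals 1 at the next free coordinate after that. Each sequence stays at 0 if its coordinate does not exist. Thus $\delta^\omega_{\kappa,j}$ is 1 if $\varphi_\kappa$ flips coordinate $j$ of $\omega$, and 0 otherwise. Equation (10) therefore reads

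$$\lambda^{\mathrm{in}(\omega)}=\chi(\varphi_\kappa(\omega)). \tag{16}$$

**From (MSSP) to (MSSP-A).** Take a feasible solution of (MSSP). It satisfies the fixed equalities, and it determines the encoded vectors and the variables in (5). In each copy of $\mathcal G_\nu$, set $z=1$ exactly on the disjoint paths for $\varphi_\kappa$.

At every vertex $w$ of the path starting at $\mathrm{in}(\omega)$, put $\bar a^w=\bar a^\omega$ and $\lambda^w=\chi(\varphi_\kappa(\omega))$. At all other vertices, put $\bar a^w=0$ and $\lambda^w=1$. Constraints (6)–(8) hold by construction and by the bounds. Constraints (9) hold because $\omega$ and $\varphi_\kappa(\omega)$ lie in the same cell, and (10) holds by (16).

**From (MSSP-A) to (MSSP).** Take a feasible solution of (MSSP-A). We prove (2) by induction on $t$. For $t=0$ it is among the fixed equalities. Assume that it holds before period $t$, so that (16) applies.

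Fix a copy of $\mathcal G_\nu$ and a state $\omega$ of its block. By (8), an arc with $z=1$ leaves $\mathrm{in}(\omega)$. Whenever such an arc enters a vertex other than an output, another such arc leaves it. Since the graph is finite and acyclic, following these arcs leads to some output $\mathrm{out}(\omega')$.

By (7), (9), and (16), we have $\chi(\omega')=\chi(\varphi_\kappa(\omega))$. By Property 4(b), the output $\mathrm{out}(\varphi_\kappa(\omega))$ is also reachable from $\mathrm{in}(\omega)$. Property 4(c) then forces $\omega'=\varphi_\kappa(\omega)$. Constraints (6) and (9) now give

$$a_t^\omega=a_t^{\varphi_\kappa(\omega)}.$$

This holds for every block and both moves. By Properties 2 and 3 and the fixed equalities, $a_t$ is constant on every cell, which completes the induction.

**Size.** If $n_t=0$, no constraints are added. Otherwise, the copies of $\mathcal G_\nu$ have $O(N_t\log(n_t+1))$ vertices and arcs in total, with one binary variable per arc. The encoded vector has dimension

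$$\bar d=d_t^C+\Big\lceil d_t^B\big/\lceil\log(n_t+1)\rceil\Big\rceil.$$

Constraints (6)–(9) contribute $O(N_t(\bar d+1)\log(n_t+1))$ constraints, variables, and nonzeros. The encoding contributes $O(N_td_t^B)$, while (5) and (10) contribute $O(N_tn_t)$. These sum to (11). The bound on the coefficients follows from Property 4(c) and the range of the encoded integers. ■
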